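# Differentially Private Reinforcement Learning at the Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint differential privacy (JDP) is said to come for free in tabular reinforcement learning, because private algorithms match the non-private regret up to constant and logarithmic factors. We ask what privacy costs when those factors are counted. Let $R(K)$ and $R_\epsilon(K)$ be the exact minimax expected regrets over $K$ episodes, without and with $\epsilon$-JDP. We prove
$$R_\epsilon(K)\le R(K)+C\sqrt{\log K}/\epsilon\qquad\text{whenever}\quad C\log K/\sqrt K\le\epsilon\le1,$$
where $C$ depends only on the numbers of states and actions and on the horizon. The coefficient of $R(K)$ is exactly one. The threshold on $\epsilon$ has the optimal order among agents that act through a differentially private public transcript. For multi-armed bandits the difference $R_\epsilon(K)-R(K)$ is $O(\log^4K/(\epsilon^2\sqrt K))$, so it tends to zero. The proof combines an exact private simulation of a minimax agent with the fact that a spare state or action lowers the minimax regret by order $\sqrt K$.

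## 1 Introduction

When reinforcement learning (RL) drives a personalized service, each episode is the record of one person. The actions offered to her must respond to her state, so they cannot be differentially private with respect to her own data (Shariff and Sheffet, 2018). Joint differential privacy asks instead that the actions offered to everybody else reveal little about her.

For tabular MDPs with $S$ states, $A$ actions and horizon $H$, the DP-UCBVI algorithm of Qiao and Wang (2023) is $\epsilon$-JDP with regret $\widetilde O(\sqrt{SAH^3K}+S^2AH^3/\epsilon)$. The first term is the non-private rate, and they describe the result as asymptotic *privacy for free*.

That statement compares rates. It allows the best private agent to be worse than the best non-private agent by a constant or logarithmic factor forever. The true price of privacy would then be at least of order $\sqrt K$. We therefore ask: **how large is the difference $R_\epsilon(K)-R(K)$?** No formula for $R(K)$ is available, so the two quantities have to be compared without computing either.

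| Result | Leading term | Additive term |
|---|---|---|
| Chowdhury and Zhou (2022) | $\widetilde O(\sqrt{SAH^4K})$ | $\widetilde O(S^2AH^3/\epsilon)$ |
| Qiao and Wang (2023) | $\widetilde O(\sqrt{SAH^3K})$ | $\widetilde O(S^2AH^3/\epsilon)$ |
| Zamir et al. (2026), no privacy | $O(\sqrt{SAH^3K})$ | $O(S^2AH^3\log^2K)$ |
| **Theorem 4.1** | $R(K)$ | $C\sqrt{\log K}/\epsilon$ |
| **Theorem 4.2** (bandits) | $R(K)$ | $C\log^4K/(\epsilon^2\sqrt K)$ |

*Table 1: Regret bounds. The constant $C$ depends on $S,A,H$.*

**Our contributions.**

- We show that the price of pure JDP is additive in the literal sense. For fixed $\epsilon$ it is $O(\sqrt{\log K})$, and for bandits it vanishes as $K\to\infty$.
- For billboard agents, a class that includes DP-UCBVI, we show that the ratio of private to non-private minimax regret drops to one at $\epsilon\asymp\log K/\sqrt K$.
- We show that the phenomenon depends on the full class of MDPs. On a class of two MDPs, privacy can multiply the minimax regret by order $1/\epsilon$.

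These results are statistical. Our constant $C$ is very large and is not polynomial in $S,A,H$, and we use a minimax agent without regard to computation.

### 1.1 Related work

Vietri et al. (2020) introduced JDP for tabular RL. Chowdhury and Zhou (2022) and Qiao and Wang (2023) improved the regret by privatizing optimistic algorithms. Without privacy, Zamir et al. (2026) recently removed the logarithms from the leading term.

The closest statement to ours is by Luu (2026). He shows that for bandits, JDP preserves the optimal coefficient of $\log K$ on each *fixed* instance. That limit is not uniform over instances and does not determine the minimax constant. His minimax bounds hold up to logarithms.

Several of our tools are borrowed. Shuffled randomized response is private by Cheu et al. (2019) and Balle et al. (2019). It was used for private sampling by Cheu and Nayak (2024), and shuffling appears in private bandits and RL in Tenenbaum et al. (2021) and Bai et al. (2024). Mixing with a uniform output to obtain pure privacy is standard (see Lin et al., 2025). Feeding a learner from queues is due to Joulani et al. (2013). The equivalence between mixing transitions and discounting is discussed by Rathnam et al. (2023). Our elimination routine combines private elimination (Sajed and Sheffet, 2019), gaps weighted by reachability (Wagenmaker et al., 2022) and MOSS-type confidence levels (Audibert and Bubeck, 2009).

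### 1.2 A remark on technical novelty

A minimax agent need not tolerate noisy counts, so we give it exact samples from a nearby MDP whose gaps are proportional to the true ones. This is cheap only if every state is well reachable and every gap is of order $K^{-1/2}$.

The main new step shows that MDPs of any other kind leave room to spare. Once we know of a rarely visited state or a suboptimal action, a *private* agent can beat $R(K)$ by order $\sqrt K$. Testing for such an action is too expensive to do every time. We run a test of random length, and the occasional gain of order $\sqrt K$ pays for both the test and the cases it misses.

## 2 Notations and Problem Setup

Fix $S,H\ge1$ and $A\ge2$. Throughout, $K\ge2$ and $0<\epsilon\le1$. The letters $C,c$ denote positive constants depending only on $S,A,H$. Unnumbered constants may change from line to line.

### 2.1 Markov decision processes and regret

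An MDP $M$ has an initial distribution, step-dependent transitions, and step-dependent reward distributions on $[0,1]$. All are unknown. Agents know $K$, and a policy may use the history of the current episode.

A *node* is $z=(h,s)$ and a *pair* is $x=(z,a)$. The gap of $x$ is $\Delta(x)=V^\star(z)-Q^\star(x)$. An *optimal policy* will mean a deterministic Markov policy that uses only zero-gap pairs. Every policy satisfies
$$g_M(\pi):=V^\star-V^\pi=\mathbb E^\pi\textstyle\sum_h\Delta(x_h),\tag{1}$$
where values without an argument are averaged over the initial state. The regret is $\mathbb E\sum_{k\le K}g_M(\pi_k)$, and $R(K)$ is its minimax value over all MDPs. It is standard that $R(K)\ge c\sqrt K$.

For a set $\mathcal G$ of nodes meeting every step, $R_{\mathcal G}(K)\le R(K)$ is the minimax value over MDPs whose initial distribution and transitions are supported on $\mathcal G$.

The *spread* of $M$ is $\Gamma=\Gamma(M)=\max_\pi g_M(\pi)$. Let $w(z)$ be the probability that the uniformly random policy visits $z$. Then
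$$\mathbb P^\pi(\text{visit }z)\le A^Hw(z)\ \text{ for all }\pi,\qquad w(z)\Delta(z,a)\le\Gamma.\tag{2}$$

We use three conventions.

- Each reward $r$ is replaced by a Bernoulli$(r)$ bit, and the terminal state is ignored. This changes no minimax value. There are then finitely many deterministic agents, so minimax agents exist.
- To *remove* an action at a node is to let its label denote a retained action from then on. The result is again an MDP with $A$ actions, and it can be played inside $M$.
- A subroutine designed for $K$ episodes is cut off when the total reaches $K$. By (1), this cannot increase its regret.

### 2.2 Differential privacy under episodic RL

Each episode belongs to one user. Her data specify her states and rewards under every action sequence. An agent is **$\epsilon$-JDP** if replacing one user changes the probability of any event about the other users' actions by a factor of at most $e^\epsilon$.

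A **billboard agent** publishes a transcript as it runs. A user's actions depend only on the transcript so far, her own responses and her own random coins. For every fixing of the users' coins, the transcript must be $\epsilon$-differentially private. Such an agent is $\epsilon$-JDP (Hsu et al., 2014). Writing $R^{\rm bb}_\epsilon$ for the minimax regret of billboard agents,
$$R(K)\le R_\epsilon(K)\le R_\epsilon^{\rm bb}(K).$$
Below, "private" means billboard with parameter $\epsilon$. Privacy is preserved by running private stages on disjoint groups of users, by choosing among private agents at random, and by preprocessing each user separately.

## 3 Algorithm

We work under the condition
$$\epsilon\sqrt K\ge C_\star\log K,\tag{$\star$}$$
where $C_\star$ is chosen after all other constants. It forces $K$ to be large. With a constant $C_2\ge2$ fixed in Appendix B, put
$$\Lambda=\frac{C_2\sqrt{\log K}}{\epsilon},\qquad\lambda=\frac{\Lambda}{\sqrt K},\qquad D=\Big\lceil\frac{\sqrt{K\log K}}{\epsilon}\Big\rceil.$$
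Then $D\le\lambda K$, and $(\star)$ makes $\lambda$ as small as we wish.

**Probes.** An $(n,\iota)$-*probe* plays the uniform policy for $n$ episodes. It publishes the histogram of trajectories, adding to each cell independent noise with $\mathbb P(\xi=j)\propto e^{-\epsilon|j|/2}$, $j\in\mathbb Z$. This is private. Let $\hat p$ be the noisy histogram divided by $n$, and write $\hat pf=\sum_\omega\hat p(\omega)f(\omega)$.

For $z=(h,s)$ and a deterministic Markov policy $\pi$, define
$$\hat w(z)=\hat p\,\mathbb 1\{s_h=s\},\qquad\hat U^\pi(z,a)=\hat p\Big[A^{H-h+1}\mathbb 1\{s_h=s,\,a_h=a,\,a_t=\pi_t(s_t)\ \forall t>h\}\sum_{t\ge h}r_t\Big].$$
Put $\hat U=\max_\pi\hat U^\pi$ and $\hat G(z,a)=\max_b\hat U(z,b)-\hat U(z,a)$. The confidence parameter $\iota\ge1$ enters through
$$\alpha(q)=\sqrt{q\iota/n}+\iota/(\epsilon n).$$
Lemma A.1 shows that $\hat G$ estimates $w\Delta$ within $C_0\alpha(1)$.

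**Phases.** For $n_\ell=2^\ell\le K$, let $\iota_\ell=3\log(eK/n_\ell)$, and let $\alpha_\ell$ be the corresponding $\alpha(1)$. *Phase* $\ell\ge1$ runs an $(n_\ell,\iota_\ell)$-probe and removes every pair with $\hat G>C_0\alpha_\ell$.

The algorithm ends by calling one of three agents.

**Proposition 3.1.** *There are constants $c_0,q_0>0$ such that, under $(\star)$, the following private agents exist.*

*(a) $\mathsf{Sim}_\tau$ has regret at most $R(K)+C\Lambda(1+\Gamma\sqrt K/\tau)$ if $\min_zw(z)\ge\tau$.*

*(b) $\mathsf{Node}_z$ has regret at most $R(K)-c_0\sqrt K$ if some optimal policy visits $z$ with probability at most $q_0$.*

*(c) $\mathsf{Act}_x$ has regret at most $R(K)-c_0\sqrt K$ if $\Delta(x)>0$.*

**Algorithm 1.** Let $\tau_0=q_0/(3A^H)$. The constants $B\ge1$ and $\kappa\le1$ are fixed in Appendix D. Let $L$ satisfy $\kappa K/2<n_L\le\kappa K$.

1. Run a probe with $n=\lceil C\log K/\epsilon\rceil$ and $\iota=2\log K$, so that each $\hat w(z)$ is accurate to $\tau_0$. If some $\hat w(z)<2\tau_0$, finish with $\mathsf{Node}_z$.
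2. Draw $u$ uniformly from $[0,1]$. Run phases $\ell=1,\dots,L$ for as long as $u\le p_\ell:=\min\{1,B\Lambda\alpha_\ell\}$. As soon as a phase marks a pair $x$ for removal, finish with $\mathsf{Act}_x$ on the original MDP.
3. Otherwise finish with $\mathsf{Sim}_{\tau_0}$.

## 4 Main results

**Theorem 4.1.** *Under $(\star)$, Algorithm 1 is private and gives*
$$R^{\rm bb}_\epsilon(K)\le R(K)+C\sqrt{\log K}/\epsilon.$$
*If $(\star)$ fails, then $R^{\rm bb}_\epsilon(K)\le C\log K/\epsilon$.*

Thus $R_\epsilon(K)/R(K)=1+O(1/\sqrt{\log K})$, uniformly under $(\star)$. Every non-private worst-case bound also transfers with its leading constant intact. For example, the bound of Zamir et al. (2026) in Table 1 is for known rewards, and storing the last reward in the state reduces our setting to theirs. So for fixed $\epsilon$ and large $K$, we get $R_\epsilon(K)=O(\sqrt{SAH^3K})$ with a universal constant and no logarithm.

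**Theorem 4.2.** *If $S=H=1$, then for all $K$ and $\epsilon$,*
$$R^{\rm bb}_\epsilon(K)\le R(K)+\frac{C\log^4K}{\epsilon^2\sqrt K}.$$

The next result marks two limits. Part (a) follows the argument of Shariff and Sheffet (2018).

**Proposition 4.3.**

*(a) $R_\epsilon^{\rm bb}(K)\ge\log(\epsilon K/8)/(5\epsilon)$.*

*(b) If $\epsilon K\ge1$, there is a class of two MDPs with $(S,A,H)=(3,2,1)$ whose minimax regret is at most $\epsilon\sqrt K$ without privacy and at least $\sqrt K/40$ under $\epsilon$-JDP.*

Since $R(K)\le C\sqrt K$, part (a) gives $R_\epsilon^{\rm bb}(K)\ge2R(K)$ for $\epsilon\le c\log K/\sqrt K$ and large $K$. So $(\star)$ has the optimal order for billboard agents. Under $(\star)$, the difference $R^{\rm bb}_\epsilon-R$ is of smaller order than the bound in (a). The two familiar lower bounds $R(K)$ and $\Omega(\log K/\epsilon)$ therefore do not add.

## 5 Choice of Privatizers

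Both Privatizers below output sequences of samples rather than counts. Proofs are in Appendix B.

### 5.1 Shuffling Privatizer for MDPs

Fix a node set $\mathcal G$ meeting every step. A *source* is the initial state, or the reward of a pair in $\mathcal G$, or the next state of such a pair. There are $m\le2SAH+1$ sources.

Each source has a known *channel*, which randomly maps a real outcome to a reward bit or a node of $\mathcal G$. With $S'=\max\{S,2\}$, we require every output to have probability at least $\lambda/S'$ on every input. Let $M'$ be the MDP on $\mathcal G$ obtained by passing each source of $M$ through its channel.

Real episodes come in batches of $D$. Put $\epsilon'=\epsilon/(3m)$ and $E=\lceil2\log K/\epsilon'\rceil$. After each batch, do the following for each source.

1. Let $N$ be its number of outcomes in the batch. Publish $\widetilde N=\min\{D,(N+\xi-E)_+\}$, where $\mathbb P(\xi=j)\propto e^{-\epsilon'|j|}$. Append the first $\widetilde N$ outcomes to a hidden queue, padding with a fixed symbol if necessary.
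2. Whenever the queue holds $D$ items, take out the first $D$ and apply the channel to each. Publish their histogram, except that with probability $K^{-2}$ a uniformly random histogram of total $D$ is published instead.
3. Append the published items, in uniformly random order, to the source's public *tape*.

Let $\mathsf{Opt}$ attain $R_{\mathcal G}(K)$. The *simulating agent* has parameters $\tau$ and $\rho\ge\lambda$. It first plays $\lceil C_3\rho K/(\tau D)\rceil$ uniform batches to stock the tapes.

It then alternates between two steps. It runs $D$ episodes of $\mathsf{Opt}$, reading all outcomes from the tapes. It then deploys the same $D$ policies on real users. A policy $\pi$ is deployed as $\bar\pi$, which follows $\pi$ until it first reaches some $z\notin\mathcal G$ and then follows a given policy $\hat\pi_z$. If a tape runs out, the agent plays uniformly to the end.

**Lemma 5.1.** *The simulating agent is private. Suppose that $w\ge\tau$ on $\mathcal G$, and that for every $\pi$ the trajectory laws of $\pi$ in $M'$ and of $\bar\pi$ in $M$ are within total variation $\rho$. Then its regret is at most*
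$$\mathbb E\sum_{k\le K}g_M(\bar\pi_k)+C\rho K\Gamma/\tau+C,$$
*where $\pi_1,\dots,\pi_K$ are the policies of $\mathsf{Opt}$ in a true run on $M'$.*

It remains to choose channels that preserve gaps. Fix a node $z_h^\circ\in\mathcal G$ at each step. Let $P^\circ$ be $P$ with every transition out of $\mathcal G$ redirected to the fixed node of that step. Put $b(x)=(P_x-P_x^\circ)V^\star$, with $b=0$ at step $H$.

Suppose that $w\ge\tau$ on $\mathcal G$ and $\sum_{z\notin\mathcal G}w(z)\le\theta$. For pairs $x$ in $\mathcal G$,
$$P_x(z')\le Aw(z')/\tau,\qquad\text{so}\qquad|b(x)|\le\beta:=AH\theta/\tau.\tag{3}$$

**Lemma 5.2.** *In this setting, let $\mu=\lambda+\beta$ be below a small constant. Suppose we are given numbers $\hat b(x)\in[-\beta,\beta]$ and policies $\hat\pi_z$ such that*
$$|\hat b(x)-b(x)|\le\psi,\qquad w(z)\big(V^\star(z)-V^{\hat\pi_z}(z)\big)\le\psi\quad(z\notin\mathcal G).$$
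*Then a private agent has regret at most $R_{\mathcal G}(K)+C\mu\sqrt K+C\mu K\Gamma/\tau+CK\psi$.*

Taking $\mathcal G$ to be all nodes and $\theta=\psi=0$ proves Proposition 3.1(a).

### 5.2 Reordering Privatizer for bandits

When the arm means are away from $0$ and $1$, it is essentially enough to reorder the rewards. The levels below resemble those of the Binary Mechanism (Chan et al., 2011).

Fix a constant $\tau\in(0,1/4)$. Let $J=\lceil\log_2K\rceil$ and $d=\lceil C_\tau\log^3K/\epsilon^2\rceil$. When $\mathsf{Opt}$ requests an arm whose tape is empty, pull that arm $2d$ times and send the rewards to its level 1.

A level that holds $2d$ items with total $Y$ acts as follows. It clips $Y$ to an integer $\bar Y\in[\tau d,2d-\tau d]$. It publishes the number $X$ of ones in a random half of $2d$ bits containing $\bar Y$ ones. With probability $K^{-3}$, $X$ is instead uniform on $\{0,\dots,d\}$. The tape receives $X$ ones and $d-X$ zeros in random order. The level empties and passes $d$ items with total $Y-X$ to the next level.

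**Lemma 5.3.** *Let $\epsilon\sqrt K\ge C_\tau\log^3K$. This agent is private. If all means lie in $[\tau,1-\tau]$, its regret is at most $R(K)+2AdJ\,\Gamma+C/K$.*

## 6 Proof Sketch

**A spare node.** If a node is unused, we occasionally send the minimax agent there and present it with an invented bandit problem. It spends part of its regret guarantee on mistakes that cost us nothing (Lemma C.1). A rarely visited node can be made unused by Lemma 5.2, at a cost that is a small multiple of $\sqrt K$ (Lemma C.2).

**A spare action.** We turn a suboptimal action into a duplicate of another action, and give the two a hidden perturbation of opposite signs. If the optimal policy often visits that node, the minimax agent again wastes regret. If it does not, the node itself is spare. A mixture of the two agents gains in both cases.

**The random test.** $\mathsf{Sim}$ loses order $\Lambda\Gamma\sqrt K$. If $\Gamma\gg K^{-1/2}$, Step 2 finds a suboptimal action with probability of order $\min\{1,B\Lambda\Gamma\}$ and then gains $c_0\sqrt K$. For large $B$ this cancels the loss. If $\Gamma=O(K^{-1/2})$, the loss is already $O(\Lambda)$.

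## 7 Conclusion

Pure JDP changes the minimax regret of tabular RL by at most $O(\sqrt{\log K}/\epsilon)$ under $(\star)$, and by a vanishing amount for bandits. Three questions remain open.

- Can $C$ be made polynomial in $S,A,H$?
- Does the difference vanish for all MDPs? We have no positive lower bound on it for fixed $\epsilon$.
- What is the threshold for JDP agents that are not billboard agents? The lower bound $\Omega(\min\{K,1/\epsilon\})$ (Luu, 2026) places it within a factor $\log K$ of ours.

## Appendix A. Properties of private estimates

This appendix does not assume $(\star)$. Let $p$ be the trajectory law of the uniform policy.

**Lemma A.1.** *With probability at least $1-e^{-\iota}$, a probe is* accurate*: $|\hat pf-pf|\le C\|f\|_\infty\alpha(q)$ for every $f$ that vanishes outside an event of $p$-probability at most $q$. In that case*
$$|\hat w(z)-w(z)|+|\hat U^\pi(z,a)-w(z)Q^\pi(z,a)|\le C\alpha(w(z)),\qquad|\hat G(z,a)-w(z)\Delta(z,a)|\le C_0\alpha(1).$$

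*Proof.* There are at most $C$ trajectories. Bernstein's inequality, the noise tail and a union bound give $|\hat p(\omega)-p(\omega)|\le C\alpha(p(\omega))$ for each of them. Sum over the support of $f$. The function defining $\hat U^\pi(z,a)$ has $p$-mean $w(z)Q^\pi(z,a)$, and taking maxima does not increase a uniform error. ∎

Write $F(\kappa)=\kappa^{1/3}\sqrt K+\log K/\epsilon$. We have $\alpha_\ell\le\alpha_{\ell-1}\le4\alpha_\ell$. If $n_L\le\kappa K$ with $\kappa\le1$, geometric summation gives
$$\sum_{\ell\le L}\sqrt{n_\ell\iota_\ell}\le C\kappa^{1/3}\sqrt K,\quad\ \max_{\ell\le L}n_\ell\alpha_\ell\le CF(\kappa),\quad\ \sum_{\ell\le L}e^{-\iota_\ell}K\alpha_\ell\le C\kappa\Big(\sqrt K+\frac1\epsilon\Big).\tag{4}$$

Run phases $1,\dots,L$ from $M_0=M$, and let $M_\ell$ be the MDP after phase $\ell$. Let $\mathcal E_\ell$ be the event that the first $\ell$ probes are accurate, and put $\Gamma_\ell=\Gamma(M_\ell)\mathbb 1_{\mathcal E_\ell}$.

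**Lemma A.2.**

*(a) On $\mathcal E_\ell$, no zero-gap pair has been removed, and $\Gamma(M_\ell)\le C_1\alpha_\ell$.*

*(b) If positive weights satisfy $y_{j+1}\ge\sqrt2\,y_j$, then $\sum_{j\le L}y_j\Gamma_j\le C\max_{j\le L}y_j\alpha_j$.*

*(c) Suppose the agent then continues inside $M_L$, with conditional regret $W$ relative to $M_L$. Its total regret is at most*
$$2\,\mathbb E\sum_{j<L}n_j\Gamma_j+C\kappa(\sqrt K+1/\epsilon)+\mathbb E[W\mathbb 1_{\mathcal E_L}]\ \le\ CF(\kappa)+\mathbb E[W\mathbb 1_{\mathcal E_L}].$$

*Proof.* (a) An accurate phase keeps all zero-gap pairs, so optimal values do not change. Each retained pair has $w\Delta\le2C_0\alpha_\ell$ in $M_{\ell-1}$. Now use (1) and (2). Taking $C_1\ge H$ covers $\ell=0$.

(b) The spread depends only on the sets of underlying actions still available, and these only shrink. So $\Gamma_j$ takes at most $SAH$ nonzero values. The terms sharing one value sum to at most four times the last of them. Apply (a).

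(c) On $\mathcal E_{\ell-1}$, phase $\ell$ costs at most $n_\ell\Gamma_{\ell-1}$. If it is the first inaccurate phase, all later play stays inside $M_{\ell-1}$ and costs at most $KC_1\alpha_{\ell-1}$. Sum using (4) and (b). ∎

Taking $L=\lfloor\log_2K\rfloor$ and $W\le KC_1\alpha_L$ gives
$$R^{\rm bb}_\epsilon(K)\le C(\sqrt K+\log K/\epsilon),\qquad\text{and in particular}\quad R(K)\le C\sqrt K.\tag{5}$$

## Appendix B. Missing proofs in Section 5

**Proof of Lemma 5.1.**

*Privacy of one histogram.* We use the argument of Balle et al. (2019). Let a channel have $k\le S'$ outputs. With probability $k\lambda/S'$ it can be taken to output a uniform symbol regardless of its input. Call such an item *blank*.

Change one item of a block, and suppose its output is $i$ before the change and $j\ne i$ after. Condition on which other items are blank and on the outputs of the rest. The histogram $y$ of the blank items and the changed item has likelihood ratio $y_i/y_j$.

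Before the change, and without the conditioning, $y_i-1$ and $y_j$ are each $\mathrm{Bin}(D-1,\lambda/S')$. Since $\lambda D\ge C_2\log K/\epsilon^2$, Chernoff's bound shows that for large $C_2$ the histogram is $(\epsilon',K^{-S'-3})$-differentially private.

There are at most $K^{S'}$ histograms, so the uniform replacement adds mass at least $K^{-S'-2}$ to each. As $e^{\epsilon'}-1\ge1/K$, this absorbs the additive error. The release is therefore $\epsilon'$-differentially private.

*Privacy of the transcript.* Fix the users' coins and a transcript, including the orderings and the random seed of $\mathsf{Opt}$. All policies are then fixed. Replacing one user changes the outcome sequence of each source, in her batch only, by at most one insertion, deletion or substitution.

So one count $N$ changes by at most one. The $\widetilde N\le D$ queued outcomes meet at most two blocks. The multiset in any fixed window of the padded sequence changes by at most one substitution. Hence at most $3m$ factors of the transcript's probability change, each by at most $e^{\epsilon'}$.

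*Exactness.* Switch off the uniform replacement and clip each $\xi$ to $[-E,E]$. This alters the run with probability at most $C/K$, and it ensures $N-2E\le\widetilde N\le N$.

For each source, draw in advance an infinite i.i.d. sequence of real outcomes. Apply the channel, and independently permute each consecutive block of $D$ entries. The resulting sequences are independent across sources and i.i.d. with the laws of $M'$.

Now generate each real batch one step $h$ at a time. For each source, $N$ and $\widetilde N$ are determined before its outcomes are drawn. So we may take its first $\widetilde N$ outcomes from the unused part of its sequence and draw the others afresh. Every public tape is then a prefix of the corresponding permuted sequence.

Define $\pi_1,\dots,\pi_K$ by running $\mathsf{Opt}$ on the full sequences. This is a true run on $M'$, and the agent uses exactly these policies until a tape runs out.

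*No tape runs out.* Fix a source. Let $q_k$ be the probability that $\bar\pi_k$ uses it in $M$. The probability that $\pi_k$ uses it in $M'$ is at most $q_k+\rho$.

By the maximal Azuma inequality, with probability $1-C/K$ the real and the simulated use counts always stay within $C\sqrt{K\log K}\le CD$ of their sums of conditional means. On this event, the first $tD$ simulated episodes need at most
$$\sum_{k\le(t-1)D}q_k+\rho K+CD$$
entries. At most $2EK/D+D\le CD$ real outcomes are discarded or still queued. So the tape then has at least
$$C_3\rho K/A+\sum_{k\le(t-1)D}q_k-CD$$
entries. Since $D\le\rho K$, this is enough for large $C_3$.

The initial batches cost at most $C\rho K\Gamma/\tau$, and the failure events cost at most $C$. ∎

**Proof of Lemma 5.2.** The channel for a state first redirects it into $\mathcal G$. With probability $\lambda$ it then replaces it by a uniform node of $\mathcal G$ at that step. The channel for a reward bit $r$ of a pair $x$ at step $h$ outputs $1$ with probability
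$$\mu+\gamma_h\big(r+\hat b(x)\big)\in[\lambda,1-\lambda],\qquad\gamma_h=(1-2\mu)(1-\lambda)^{H-h}.$$

Let $\widetilde Q$ be the optimal $Q$-function on $\mathcal G$ for transitions $P^\circ$ and mean rewards $r+\hat b$. With $b$ in place of $\hat b$ it would equal $Q^\star$, so $|\widetilde Q-Q^\star|\le H\psi$.

The uniform part of a transition contributes the same amount to every pair at its step. Also $(1-\lambda)\gamma_{h+1}=\gamma_h$. By backward induction, the optimal $Q$-function of $M'$ at step $h$ is $\gamma_h\widetilde Q$ plus a constant. The gaps $\Delta'$ of $M'$ therefore satisfy
$$\Delta(x)\le(1+C\mu)\Delta'(x)+2H\psi.$$

Each channel keeps a reward bit, or a node of $\mathcal G$, with probability at least $1-C\mu$. So every partial trajectory inside $\mathcal G$ is at least $1-C\mu$ times as likely under $(M',\pi)$ as under $(M,\bar\pi)$. By (2), $\bar\pi$ leaves $\mathcal G$ with probability at most $A^H\theta\le C\mu$. Thus Lemma 5.1 applies with $\rho=C\mu$.

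By (2) again, the gaps collected after leaving $\mathcal G$ have expectation at most $C\psi$. Applying (1) in both MDPs gives
$$g_M(\bar\pi)\le(1+C\mu)\,g_{M'}(\pi)+C\psi.$$
Finally, $\mathbb E\sum_kg_{M'}(\pi_k)\le R_{\mathcal G}(K)\le C\sqrt K$ and $\mu\sqrt K\ge1$. ∎

**Proof of Lemma 5.3.** Given the transcript, the pulls are fixed. One user changes by at most one the total of one block at each of at most $J$ levels. Before the uniform replacement,
$$\frac{\mathbb P(X=t\mid\bar Y=y+1)}{\mathbb P(X=t\mid\bar Y=y)}=\frac{y+1}{y+1-t}\cdot\frac{d-y+t}{2d-y}.$$
By Hoeffding's inequality for sampling without replacement, $|X-y/2|\le C\sqrt{d\log K}$ except with probability $K^{-5}$ under either law. In that range the ratio is $1+O(\tau^{-1}\sqrt{\log K/d})$, which lies in $[e^{-\epsilon/J},e^{\epsilon/J}]$ for large $C_\tau$. The uniform replacement absorbs the $K^{-5}$ as before. Composing over levels proves privacy.

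Without clipping and replacement, the mechanism is a reordering of the rewards that is independent of their values. Each tape is then i.i.d. from the true arm, and each block total is binomial with $2d$ trials. By Chernoff's bound, clipping or replacement ever occurs with probability at most $C/K^2$.

For each arm, at most $dJ$ rewards are held in the levels and at most $dJ$ are unread on the tape. So real pulls exceed simulated pulls by at most $2dJ$ per arm. ∎

## Appendix C. Proof of Proposition 3.1

### C.1 An unused node

**Lemma C.1.** *There is $c_1>0$ such that, for large $K$, $R_{\mathcal G}(K)\le R(K)-c_1\sqrt K$ whenever $\mathcal G$ omits a node.*

*Proof.* Let $z_0\notin\mathcal G$ be at step $h_0$, and let $M$ be supported on $\mathcal G$. For $\ell\ge1$ with $\kappa=n_\ell/K\le1/2$, define an agent $\mathsf B_\ell$ as follows. It runs $\ell$ phases with $\epsilon=1$. It draws $a^\dagger$ uniformly from $\{1,2\}$ and sets $\eta=1/(8\sqrt{n_\ell})$. It then runs the minimax agent for the *full* class on this modification of $M_\ell$:

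- With probability $\kappa$, the episode is diverted to $z_0$ at step $h_0$.
- Reward bits before step $h_0$ are set to zero independently with probability $\kappa$.
- At $z_0$, action $a^\dagger$ has mean reward $1/2$ and all others have mean $1/2-\eta$.
- From $z_0$, the next state has the law of $s_{h_0+1}$ under the uniform policy in $M_\ell$.

An undiverted episode is simulated by one real episode. A diverted episode takes at most two. The first supplies the steps before $h_0$. The second plays uniformly through step $h_0$ and supplies the later steps. Diverted episodes thus cost at most $2n_\ell\Gamma(M_\ell)$ in expectation.

By backward induction, the modified gaps on $\mathcal G$ are $(1-\kappa)\Delta$ before step $h_0$ and $\Delta$ from then on.

The two choices of $a^\dagger$ give simulated histories with KL divergence at most $4\eta^2n_\ell=1/16$, and so total variation at most $1/4$. On average over $a^\dagger$, each diverted episode therefore picks a wrong action at $z_0$ with probability at least $3/8$. These mistakes account for simulated regret at least $3\eta n_\ell/8\ge\sqrt{n_\ell}/22$.

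The total simulated regret is at most $R(K)$. By (1), the undiverted episodes have real regret at most $(R(K)-\sqrt{n_\ell}/22)/(1-\kappa)$. Lemma A.2(c) and (5) give
$$\mathrm{Regret}(\mathsf B_\ell)\le R(K)-\frac{\sqrt{n_\ell}}{22}+\frac{Cn_\ell}{\sqrt K}+2\,\mathbb E\sum_{j\le\ell}n_j\Gamma_j.\tag{6}$$

For a single $\ell$, the last term may exceed the gain. We therefore average over the $J$ largest admissible values of $\ell$, the smallest being $\ell_0$. Put $y_j=n_j/\sqrt{n_{\max\{j,\ell_0\}}}$. For fixed $J$ and large $K$,
$$y_j\alpha_j\le\sqrt{\iota_{\ell_0}}+\iota_0/\sqrt{n_{\ell_0}}\le C\sqrt J.$$
Divide (6) by $\sqrt{n_\ell}$, sum, and apply Lemma A.2(b):
$$\sum_\ell\frac{\mathrm{Regret}(\mathsf B_\ell)-R(K)}{\sqrt{n_\ell}}\le-\frac J{22}+C+C\,\mathbb E\sum_jy_j\Gamma_j\le-\frac J{22}+C\sqrt J.$$
Fix $J$ so that the right side is at most $-1$. Run $\mathsf B_\ell$ with probability proportional to $n_\ell^{-1/2}$. These weights sum to at most $C2^{J/2}/\sqrt K$, which proves the claim. ∎

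### C.2 A rarely visited node

**Lemma C.2.** *For every $\delta>0$ there are $q_\delta,C_\delta>0$ such that the following hold when $\epsilon\sqrt K\ge C_\delta\log K$.*

*(i) A private agent has regret at most $R(K)+\delta\sqrt K$ on every MDP.*

*(ii) For each node $z_0$, a private agent has regret at most $C_\delta\sqrt K$ on every MDP. Its regret is at most $R(K)-(c_1-\delta)\sqrt K$ if an optimal policy $\pi^\star$ visits $z_0$ with probability at most $q_\delta$.*

*Proof.* We choose, in this order, a fraction $\kappa$, thresholds $t_j$, a tolerance $\nu$, and $C_\delta$.

*Elimination.* Run phases up to $L$, where $\kappa K/2<n_L\le\kappa K$. We will use at most two more probes, both with parameters $(n_L,\iota_L)$, and we will never leave $M_L$. On $\mathcal E_L$,
$$\Gamma(M_L)\le C_\kappa/\sqrt K,\qquad\alpha(q)\le C_\kappa(\sqrt q+\lambda)/\sqrt K.\tag{7}$$
By Lemma A.2 and (4), all the probes and the events that one of them is inaccurate cost at most $CF(\kappa)$. This is at most $\delta\sqrt K/3$ for small $\kappa$ and large $C_\delta$. With (7), it also gives the first claim of (ii). From now on assume the probes are accurate.

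*Pruning, for (ii) only.* Let $\Delta^0\in[0,1]$ be the gap function of $M_L$ for the auxiliary reward $-\mathbb 1\{z=z_0\}$. By (1),
$$\mathbb P^\pi(z_0)-\min_{\pi'}\mathbb P^{\pi'}(z_0)=\mathbb E^\pi\textstyle\sum_h\Delta^0(x_h).$$
For large $K$, a probe estimates $w\Delta^0$ within $\nu$. Remove the pairs whose estimate exceeds $2\nu$, and put $q_\delta=\nu^3$.

Retained pairs have $w\Delta^0\le3\nu$. So every remaining policy visits $z_0$ with probability at most $\nu^3+C\nu$.

Removed pairs have $w>\nu$ and $\Delta^0>\nu$. The policy $\pi^\star$ survives in $M_L$ by Lemma A.2(a), and it meets a removed pair with probability at most $\nu^2$. By (2), all gaps at such a node are at most $\Gamma(M_L)/\nu$. Pruning therefore lowers the optimal value by at most $H\nu\Gamma(M_L)$. Over $K$ episodes this is at most $\delta\sqrt K/3$ for small $\nu$. Pruning does not increase the spread.

*Separating the nodes.* Probe the current MDP. Take thresholds $1/(2S)=t_0>t_1>\dots>t_{SH+1}>0$. For large $K$ we have $|\hat w-w|\le t_{SH+1}/2$.

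Some interval $[t_{j+1},t_j)$ contains no $\hat w(z)$. Put $\mathcal G=\{z:\hat w(z)\ge t_j\}$. This set meets every step, and the setting of (3) holds with $\tau=t_j/2$ and $\theta=2SHt_{j+1}$. In case (ii), a small $\nu$ ensures $z_0\notin\mathcal G$.

*Estimating the corrections.* Let $\hat\pi_z$ maximize $\hat U^\pi(z,\pi(z))$. For $z\notin\mathcal G$, Lemma A.1 gives $w(z)(V^\star-V^{\hat\pi_z})(z)\le C\alpha(\theta)$.

Let $\hat V(z)$ be $\max_a\hat U(z,a)/\hat w(z)$ clipped to $[0,H]$, or $0$ if $\hat w(z)\le0$. Then
$$w(z)\,|\hat V(z)-V^\star(z)|\le C\alpha(w(z)).$$
Indeed, either $w(z)\le C\alpha(w(z))$ and clipping suffices, or $\hat w(z)\ge w(z)/2$ and Lemma A.1 applies.

For $x=(z,a)$ in $\mathcal G$ and $z'\notin\mathcal G$, let $\hat P_x(z')=A\,\hat p\,\mathbb 1\{x\text{ is followed by }z'\}/\hat w(z)$. By (3) and $\theta\alpha(1)\le\alpha(\theta)$,
$$|\hat P_x(z')-P_x(z')|\le C\big(\alpha(\theta)+P_x(z')\alpha(1)\big)/\tau\le C\alpha(\theta)/\tau^2.$$
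Substitute these estimates in
$$b(x)=\sum_{z'\notin\mathcal G}P_x(z')\big(V^\star(z')-V^\star(z^\circ_{h+1})\big)$$
and clip to $[-\beta,\beta]$. By (3), the hypotheses of Lemma 5.2 on $\hat b$ and $\hat\pi_z$ hold with $\psi=C\alpha(\theta)/\tau^2$.

*Simulation.* By Lemma 5.2 and (7), the remaining regret is at most
$$R_{\mathcal G}(K)+C_\kappa\,t_j^{-2}\big(\sqrt{t_{j+1}}+\lambda\big)\sqrt K.$$
Choose each $t_{j+1}$ small given $t_j$, and finally $C_\delta$ large. Then $\theta\le1$, $\mu$ is small, and the second term is at most $\delta\sqrt K/3$. Use $R_{\mathcal G}\le R$ for (i), and Lemma C.1 for (ii). ∎

Part (ii) with $\delta=c_1/2$ defines $\mathsf{Node}_z$ and $q_0$, and proves Proposition 3.1(b). Let $C_4\sqrt K$ be its regret bound on arbitrary MDPs.

### C.3 A suboptimal action

Let $x=(z,a_0)$ have $\Delta(x)>0$. Let $\pi^\star$ be an optimal policy, and let $q$ be its probability of visiting $z$. Fix a small constant $v$ and put $\eta=v^{3/4}/\sqrt K$. For large $K$ we have $\eta\le v/2$.

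Draw an action $a_1\ne a_0$ and a sign $\zeta$ uniformly. Define an MDP $M^\zeta$ as follows. At $z$, the label $a_0$ is played as $a_1$. Every reward bit $r$ is redrawn with mean $v+(1-2v)r$. This mean is shifted by $+\zeta\eta$ at $(z,a_0)$ and by $-\zeta\eta$ at $(z,a_1)$.

Run the agent of Lemma C.2(i), with $\delta=v$, on $M^\zeta$. The result is private, because each user is preprocessed separately.

If $a_1=\pi^\star(z)$, a policy in $M^\zeta$ can follow $\pi^\star$ and take the favoured label at $z$. Otherwise $\pi^\star$ uses neither label. Hence
$$V^\star(M^\zeta)\ge vH+(1-2v)V^\star+\eta q\,\mathbb 1\{a_1=\pi^\star(z)\}.$$

Let $N_0,N_1$ count the uses of the two labels at $z$. The expected simulated reward is
$$vHK+(1-2v)\,\mathbb E[\text{real reward}]+\eta\,\mathbb E[\zeta(N_0-N_1)].$$
The simulated histories for $\zeta=\pm1$ have KL divergence at most $16K\eta^2/v$, and so total variation at most $3v^{1/4}$. The last term is therefore at most $3v^{1/4}\eta K=3v\sqrt K$.

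The simulated regret is at most $R(K)+v\sqrt K$. Combining these bounds with (5), the real regret is at most
$$R(K)+\big(Cv-qv^{3/4}/A\big)\sqrt K,$$
with $C$ independent of $v$.

Let $\mathsf{Act}_x$ run $\mathsf{Node}_z$ with probability $v^{7/8}$, and the agent above otherwise. Its regret minus $R(K)$, divided by $\sqrt K$, is at most
$$Cv-\tfrac12c_1v^{7/8}\quad\text{if }q\le q_0,\qquad\qquad Cv+C_4v^{7/8}-\frac{q_0v^{3/4}}{2A}\quad\text{if }q>q_0.$$
Both are negative for a small constant $v$. This proves Proposition 3.1(c). ∎

## Appendix D. Proofs of the main results

**Proof of Theorem 4.1.** If $(\star)$ fails, use (5). Assume $(\star)$. Algorithm 1 is private because its stages are private and use disjoint users.

Step 1 costs at most $C\Gamma\log K/\epsilon$, and its failure costs at most $H/K$. Suppose it is accurate. If it selects a node $z$, then $w(z)\le3\tau_0$, so by (2) every policy visits $z$ with probability at most $q_0$. The total regret is then at most
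$$R(K)-c_0\sqrt K+C\log K/\epsilon\le R(K).$$

Otherwise $\min_zw(z)\ge\tau_0$. The cost of Step 1, plus the excess of $\mathsf{Sim}_{\tau_0}$ over $R(K)$, is then at most
$$C_5\Lambda(1+\Gamma\sqrt K).\tag{8}$$

Let $\ell^*$ be the first $\ell\in\{1,\dots,L\}$ with $C_1\alpha_\ell<\Gamma$, if there is one. By Lemma A.2(a), accurate phases mark only pairs with positive gap, and an accurate phase $\ell^*$ must mark one. Also $\Gamma\le C_1\alpha_{\ell-1}\le4C_1\alpha_\ell$ for all $\ell\le\ell^*$.

*Case 1: $\ell^*$ exists and $p_{\ell^*}=1$.* By (4), the phases up to $\ell^*$ and their failures cost at most
$$2n_{\ell^*}\Gamma+\sum_{\ell\le\ell^*}e^{-\iota_\ell}K\Gamma\le CF(\kappa).$$
If no failure occurs, $\mathsf{Act}_x$ is called with $\Delta(x)>0$. The total is at most $R(K)-c_0\sqrt K+CF(\kappa)$. This is at most $R(K)$ for small $\kappa$ and large $C_\star$.

*Case 2: all other situations.* We have $p_\ell n_\ell\le2B\Lambda\sqrt{n_\ell\iota_\ell}$. If $n_\ell\ge\iota_\ell/\epsilon^2$, this follows from $\alpha_\ell\le2\sqrt{\iota_\ell/n_\ell}$. Otherwise it follows from $n_\ell\le\sqrt{n_\ell\iota_\ell}/\epsilon$ and $\Lambda\ge1/\epsilon$. By (4), Step 2 and its failures cost at most
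$$\Gamma\sum_{\ell\le L}p_\ell\big(n_\ell+e^{-\iota_\ell}K\big)\le CB\kappa^{1/3}\Lambda\Gamma\sqrt K.\tag{9}$$

If $\ell^*$ exists, then $p_{\ell^*}=B\Lambda\alpha_{\ell^*}\ge B\Lambda\Gamma/(4C_1)$. Since $\sum_\ell e^{-\iota_\ell}\le1/2$, a correct call to $\mathsf{Act}_x$ occurs with probability at least $p_{\ell^*}/2$. So the regret is at most
$$R(K)+C_5\Lambda+\Lambda\Gamma\sqrt K\Big(C_5+CB\kappa^{1/3}-\frac{c_0B}{8C_1}\Big).$$
The bracket is negative for large $B$ and small $\kappa$. Fix these two constants.

If $\ell^*$ does not exist, then $\Gamma\le C_1\alpha_L\le C/\sqrt K$, so (8) and (9) are both at most $C\Lambda$.

In every case the regret is at most $R(K)+C\Lambda$. ∎

**Proof of Theorem 4.2.** Let $C'$ be a large constant. If $\epsilon\sqrt K<C'\log^3K$, the claim follows from Theorem 4.1, so assume the opposite. Fix a small constant $\tau$. Use the probe of Step 1 to estimate all arm means within $\tau$. There are three outcomes.

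First, suppose two estimates differ by more than $2\tau$. The lower arm $x$ is suboptimal, and $\mathsf{Act}_x$ gives total regret at most $R(K)$.

Second, suppose instead that some estimate lies outside $[2\tau,1-2\tau]$. Then all means are within $5\tau$ of the same endpoint. So $r$ or $r-1$ vanishes outside an event of probability $5\tau$. Run all phases on that reward, with $\alpha(5\tau)$ in place of $\alpha(1)$. The proof of (5) gives regret at most $C\sqrt{\tau K}+C_\tau\log K/\epsilon$. This is at most $R(K)$ for small $\tau$ and large $C'$.

In the remaining case, all means lie in $[\tau,1-\tau]$. Run Steps 2 and 3 with
$$\Lambda=\frac{\log^4K}{\epsilon^2\sqrt K},$$
using the agent of Lemma 5.3 in Step 3. That lemma gives (8). Inequality (9) follows from $p_\ell\le B\Lambda\alpha_\ell$, from (4), and from
$$\sum_{\ell\le L}n_\ell\alpha_\ell\le C\big(\kappa^{1/3}\sqrt K+\log^2K/\epsilon\big)\le C\kappa^{1/3}\sqrt K.$$
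The preceding proof uses the value of $\Lambda$ only through (8) and (9). So the regret is at most $R(K)+C\Lambda$. ∎

**Proof of Proposition 4.3.**

(a) Take two MDPs $M_0,M_1$ with the same deterministic states. At the first step, action 1 pays exactly $1/2$, and action 2 pays $i$ in $M_i$. All other rewards are zero. For a billboard agent, the sequence of first actions is $\epsilon$-differentially private with respect to the rewards.

Consider a sequence that uses action 2 at most $n$ times. Its probability under $M_1$ equals its probability under $M_0$ with only those users replaced. So it is at least $e^{-\epsilon n}$ times its probability under $M_0$.

Suppose the regret is at most $W$ in both MDPs. In $M_0$, action 2 is used at most $4W$ times with probability at least $1/2$. Hence in $M_1$,
$$W\ge e^{-4\epsilon W}(K-4W)/4.$$
Either $W\ge K/8$, or $\epsilon K/8\le\epsilon We^{4\epsilon W}\le e^{5\epsilon W}$. Both imply the claim.

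(b) Let $q=1/(8\epsilon K)$ and $\eta=1/(16\sqrt K)$. For $\sigma=\pm1$, the MDP $M_\sigma$ starts in state $\sigma$ with probability $q$ and in state $0$ otherwise. In state $0$, the two actions have Bernoulli means $1/2+\sigma\eta$ and $1/2-\sigma\eta$. All other rewards are zero.

A non-private agent learns $\sigma$ from the first nonzero state. Its regret is at most $2\eta/q=\epsilon\sqrt K$.

For a JDP agent, condition on user $k$ starting in state $0$. Replacing one other user changes the law of her action by at most $\epsilon$ in total variation. By coupling, setting $q=0$ changes that law by at most $\epsilon Kq=1/8$.

With $q=0$, the histories for $\sigma=\pm1$ have KL divergence at most $32K\eta^2=1/8$, and so total variation at most $1/4$. Her action laws under $M_{+1}$ and $M_{-1}$ are thus within $1/2$. On average over $\sigma$, she receives the wrong action with probability at least $1/4$. The average regret is at least $K\cdot\frac78\cdot\frac{2\eta}4\ge\sqrt K/40$. ∎
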